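# The Cost of Online Support Recovery in Sparse Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online greedy procedures can select variables while reading only part of each data point. We determine what this costs when the response is an unknown noisy function of an $s$-sparse linear form of $d$ Gaussian features. If the link has generative exponent $k\ge2$ and the non-zero coefficients are of comparable size, known efficient methods read about $ds^k$ entries. We give a one-pass procedure that recovers the support in time $\tilde O(ds^{k-1})$, knowing neither the link nor the covariance. For $k=2$, which includes sparse phase retrieval, this is optimal among all procedures. For every $k\ge2$, we prove matching lower bounds for one-pass procedures with limited memory, for procedures reading few features per point, and for statistical query procedures. None of these bounds uses a hardness assumption.

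## 1 Introduction

When data are plentiful and features are numerous, variable selection is limited by the work spent reading the data. Saad, Blanchard and Arlot [1] formalized this with a stream in which the learner chooses which features of the next point to read, and pays for each entry. Their Online Orthogonal Matching Pursuit (OOMP) recovers the support of a linear model under an irrepresentable condition. For $s$ coefficients of size $s^{-1/2}$ and $d>s^3$, their bound on its cost is $\tilde O(ds^2)$. They give no lower bound.

We ask for the optimal cost, and we drop linearity. The response $y$ may depend on $\langle\beta^*,x\rangle$ through any noisy link. It can then be uncorrelated with every feature, as in phase retrieval, so that matching pursuit has nothing to start from.

With complete data points, the difficulty is governed by the *generative exponent* $k$ of the link [2]. For isotropic features and $s=o(\sqrt d)$, Chen et al. [3] show that $\tilde O(s^k)$ points suffice in polynomial time, and that statistical query algorithms need about as many. Reading these points takes time $ds^k$, and we know of no faster method. Exhaustive search needs only about $s\log d$ points. For $k=2$ this is the familiar quadratic gap of sparse phase retrieval and mixed regression [4, 5].

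Adaptive reading has been studied for sparse means [6] and for linear regression with limited attributes [7]. The closest work is by Castro, Lugosi and Savalle [8], who use random subsets of coordinates to detect an equicorrelated set. Thuot et al. [9] show that active sampling removes a computational gap in clustering. Memory lower bounds are known for sparse linear regression [10] and for dense non-Gaussian component analysis [11].

### 1.1 Main contributions

Let $b$ be a lower bound on the non-zero coefficients, and $\delta$ the error probability.

- We recover the support in time $O\big(d\,(s^{k-1}+b^{-2})\log(2s/\delta)\big)$, for every link of exponent $k$ and all $s\le d/\mathrm{polylog}$. No irrepresentable condition is needed (Theorem 5.1).
- The procedure can run either with $\tilde O(s)$ memory or on $\tilde O(s^k+b^{-2})$ data points. For $k\geq2$ and $b\asymp s^{-1/2}$, it thus reads only about a fraction $1/s$ of a batch of the usual size.
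- For $k\le2$ and $\delta\le1/s$, its running time is within a constant factor of the number of entries that any procedure must read (Theorem 5.2). The quadratic gap therefore disappears when entries are counted.
- For all $k\ge2$, the term $ds^{k-1}$ is necessary in three models of computation (Theorem 5.3). The main case allows arbitrary queries and unlimited computation on each point, with up to order $d/\log d$ bits kept between points.

**Organization.** Section 2 presents the model and the population quantities behind the method. Section 3 builds the procedure from black-box subroutines, which Section 4 instantiates. Section 5 states the upper and lower bounds. All proofs are in the appendices.

### 1.2 Notations used

We write $[d]=\{1,\dots,d\}$, $e_j$ for the basis vectors, and $\mathrm{He}_j$ for the monic Hermite polynomials. The vector $z_F$ equals $z$ on $F$ and zero elsewhere, and
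$$\|z\|_{F,r}=\max\{\|z_I\|: I\subseteq F,\ |I|\le r\}.$$
The random set $\mathrm{Sample}(q)$ contains each $j\in[d]$ independently with probability $\min(q,1)$.

In the upper bounds, $\kappa$ is a large enough constant depending only on the parameters $k,\lambda,\rho,L$ below, polynomially in $1/\lambda$. It may change from line to line, and $X\lesssim Y$ means $X\le\kappa Y$. We set
$$\ell=\log\frac{3d}{b\delta},\qquad D=d+s\ell^8,\qquad \bar s=s^{\max(k-1,1)}.$$

## 2 Model and oracle quantities

### 2.1 Assumptions

Let $x\sim N(0,\Sigma)$ and $t=\langle\beta^*,x\rangle$, normalized so that $\mathrm{Var}(t)=1$. Given $x$, the label $y\in\mathbb R$ is drawn from a kernel $K(\cdot\,|\,t)$, called the *link*. Let $S^*=\operatorname{supp}\beta^*$.

**Assumption 1.** We have $\rho I\preceq\Sigma\preceq LI$ with $0<\rho\le1\le L$. Moreover $|S^*|\le s\le d$, and $|\beta^*_j|\ge b$ on $S^*$, where $0<b\le1$.

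Since $\|\beta^*\|^2\le1/\rho$, we may and do take $s\le1/(\rho b^2)$.

The generative exponent is the least $k\ge1$ such that $\mathbb E[\mathrm{He}_k(t)\mid y]$ is not almost surely zero. Linear and logistic regression have $k=1$. The links $t^2+\xi$, $|t|+\xi$ and $\pm t+\xi$, with Gaussian noise $\xi$ and a uniform random sign, have $k=2$. For a threshold $\theta$, put
$$\lambda_\theta=\mathbb E[\mathrm{He}_k(t)\mathbf 1\{y\le\theta\}],\qquad\text{so that } |\lambda_\theta|\le\sqrt{k!}.$$

**Assumption 2.** The link has exponent $k$, and $\mathbb P(|\lambda_\theta|\ge\lambda)\ge\lambda>0$ when $\theta$ is distributed as $y$.

### 2.2 Oracle quantities

Let $a=\Sigma\beta^*$. Define the score $w=\mathbf 1\{y\le\theta\}-\mathbf 1\{y'\le\theta\}$, where $y'$ is the label of an independent point.

**Lemma 2.1.** Every link of exponent $k$ satisfies Assumption 2 for some $\lambda>0$. Under Assumption 1, $\|a_{S^*}\|^2\ge\rho$ and $\|a\|^2\le L$. For all vectors $u_1,\dots,u_k$,
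$$\mathbb E\big[w\langle u_1,x\rangle\cdots\langle u_k,x\rangle\big]=\lambda_\theta\langle u_1,a\rangle\cdots\langle u_k,a\rangle .$$

We use two vectors of such moments:
$$z^{\rm diag}_j=\mathbb E[wx_j^k]=\lambda_\theta a_j^k,\qquad z^u=\mathbb E[w\langle u,x\rangle^{k-1}x]=\lambda_\theta\langle u,a\rangle^{k-1}a .$$

**Remarks:** The rate can be read off the case $\Sigma=I$, $k\ge2$, with equal coefficients.

- A relevant feature is visible in $z^{\rm diag}$ after $s^k$ readings. A random set of $d/s$ features contains one with constant probability. The first discovery thus costs $ds^{k-1}$.
- If $\langle u,a\rangle^2\asymp q$, a relevant feature is visible in $z^u$ after $sq^{1-k}$ readings. To double $q$, it suffices to examine order $qd$ random features. This costs $dsq^{2-k}\le ds^{k-1}$.

Once $\langle u,a\rangle$ is of constant order, the problem becomes linear. Indeed, the best linear predictor of $\tilde y=w\langle u,x\rangle^{k-1}$ has coefficients
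$$\gamma=\lambda_\theta\langle u,a\rangle^{k-1}\beta^*.$$
Let $\gamma^A$ be the best predictor supported on $A$. As in [1], the residual covariances are
$$Z^A=\mathbb E\big[x(\tilde y-\langle\gamma^A,x\rangle)\big]=\Sigma(\gamma-\gamma^A).$$

## 3 Online procedure

### 3.1 Settings

We use the access model of [1]. A call **query-new**$(F)$ returns $(x_F,y)$ for a fresh point and costs $|F|+1$. The set $F$ may depend on the past. The *cost* of a run is the sum over its calls, and running time counts arithmetic operations. The procedure knows $s,b,k,\lambda,\rho,L,\delta$, but not $\Sigma$ or $K$. Each subroutine uses fresh points and is analysed conditionally on its input.

### 3.2 Algorithm

The procedure runs **Grow** and then **Pursue**. Both use the following subroutines.

**Probe subroutine.** A probe of a vector $z$ on $F$ at accuracy $\epsilon\le1$ returns $\hat z$ supported on $F$, with $\mathbb E(\hat z_j-z_j)^2\le\epsilon^2$ for all $j\in F$. It has *overhead* $H$ if its cost and time are $\lesssim(|F|+H)/\epsilon^2$.

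**Select subroutine.** **Select**$(z,F,m,\epsilon)$ returns $U\subseteq F$ with $|U|\le2m$. It has the *selection property* if
$$\mathbb E\big[\|z\|_{F,r}-\|z\|_{U,r}\big]\le\sqrt r\,\epsilon\qquad\text{for all } r\le m.\tag{1}$$
The difference in (1) is non-negative, so Markov's inequality applies to it.

Define
$$\tau_q=\frac\lambda3\Big(\frac{\rho q}4\Big)^{k/2},\qquad c_0=\Big(\frac{\lambda}{3\sqrt{k!}}\Big)^{1/k}\sqrt{\frac\rho8},\qquad b'=\frac{\tau_{1/32}}{\sqrt L}\,b .$$

**Algorithm 1 (Grow).** Start with $q=1/(32s)$ and $u=e_1$. While $q\le1/16$, run the following *trial*.

1. Let $\theta$ be the label of a fresh point.
2. For each $\alpha\in\{q,2q,4q,\dots\}\cap(0,1]$, call **Select**$\big(z^{\rm diag},\mathrm{Sample}(2\alpha),1,\lambda(\rho\alpha)^{k/2}/4\big)$. Each returned index $j$ gives a candidate $e_j$.
3. Set $m=\lceil64qs\rceil$ and $\epsilon=\frac\lambda8(c_0\sqrt q)^{k-1}\sqrt{\rho q/m}$. Let $U=$ **Select**$(z^u,\mathrm{Sample}(16q),m,\epsilon)$. Probe $z^u$ on $U$ at accuracy $\epsilon$, and add the candidate $\hat z/\|\hat z\|$ (zero if $\hat z=0$).
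4. For each candidate $u'$, estimate $\mathbb E[w\langle u',x\rangle^k]$ by the median of $\lceil\kappa\ell\rceil$ averages of $\lceil\kappa/\tau_q^2\rceil$ points each. If an estimate has absolute value at least $2\tau_q$, *accept* one such candidate: set $u\leftarrow u'$ and $q\leftarrow2q$.

Abandon a trial if its cost or time exceeds $\kappa D\bar s$. Declare failure if the loop has not ended after $\lceil\kappa\log(2s/\delta)\rceil$ trials. Otherwise, return the last accepted pair $(u,\theta)$.

**Algorithm 2 (Pursue).** The pair $(u,\theta)$ defines $\tilde y$ and $Z^A$. Set $\chi=1-\rho/(4L)$ and $\epsilon_*=\rho b'/2$. Let $n_0\ge0$ be the largest integer with $\epsilon_*^2\chi^{-n_0}\le1/s$. Start with $A=\emptyset$. A *round at accuracy $\epsilon$* adds **Select**$(Z^A,[d],s,\epsilon)$ to $A$.

1. For $n=n_0,n_0-1,\dots,1$, run a round at accuracy $\epsilon_*\chi^{-n/2}$.
2. Run $\lceil\kappa\log(2s/\delta)\rceil$ rounds at accuracy $\epsilon_*$.
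3. Estimate $\gamma^A$ by the coordinatewise median of $\lceil\kappa\ell\rceil$ calls to **Optim**$(A,b'/8)$, defined below. Return the indices whose estimate exceeds $b'/2$ in absolute value.

Step 3 of **Grow** is a truncated power step [12] with a growing support, as in [13]. The saving comes from applying it only to a random set whose size follows the current correlation.

## 4 Instantiation of the optimization and selection subroutines

**Optimization procedure.** **Optim**$(A,\epsilon)$ is stochastic gradient descent with a constant step. Starting from $\gamma_0=0$, it iterates
$$\gamma_{n+1}=\gamma_n+\eta\,x_A\big(\tilde y-\langle\gamma_n,x\rangle\big),\qquad \eta=\frac1{\kappa(|A|+\epsilon^{-2})},$$
for $\lceil\kappa\log(2/\epsilon)/\eta\rceil$ steps. It returns the last iterate $\hat\gamma$.

**Proposition 4.1.** We have $\mathbb E\|\hat\gamma\|^2\lesssim1$, and $\mathbb E\langle\zeta,\hat\gamma-\gamma^A\rangle^2\le\epsilon^2$ for every unit vector $\zeta$. There are probes with the following overheads:

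- $1$ for $z^{\rm diag}$;
- $1+|\operatorname{supp}u|$ for $z^u$, when $\|u\|\le1$;
- $s\ell^3$ for $Z^A$, when $|A|+|\operatorname{supp}u|\lesssim s\ell$, $\epsilon^2\le1/s$ and $\log(1/\epsilon)\lesssim\ell$.

**Selection strategy.** We use a tournament related to median elimination [14] and its streaming versions [15]. Start from the list $F_1=F$. While $|F_h|>2m$:

1. Cut $F_h$ into consecutive groups of $4m$ indices, the last possibly smaller.
2. Probe $z$ on $F_h$ at accuracy $\epsilon/(6h^2)$.
3. Form $F_{h+1}$ from the $2m$ indices of each group with the largest $|\hat z_j|$. A group with fewer than $2m$ indices is kept whole.

The last list is returned.

A width parameter $W\ge s\ell^3$ fixes the schedule. Each height $h$ has a queue, which is processed by one probe when it holds $4m\lceil W/4m\rceil$ indices. When the input ends, the queues are emptied from the bottom up. The list $F$ is generated as it is needed.

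**Proposition 4.2.** The tournament has the selection property. If the probe has overhead $H\lesssim W$, its cost and time are $\lesssim(|F|+H\ell^5)/\epsilon^2$.

## 5 Theoretical guarantees and complexity analysis

### 5.1 Upper bound

**Theorem 5.1.** Under Assumptions 1 and 2, the procedure returns $S^*$ with probability at least $1-\delta$. On every run, its cost and running time are at most
$$\kappa\,(d+s\ell^8)\Big(s^{k-1}+\frac1{b^2}\Big)\log\frac{2s}\delta .$$
Each query reads at most $\kappa W$ features, and at most $\kappa W\ell$ numbers are stored. If $W\ge d$, at most $\kappa\ell^8(s^k+b^{-2})$ data points are used.

**Remark:** Unlike OOMP, the procedure uses Gaussian features and needs the bounds $s$ and $b$. Its guarantee concerns the final output, not the working set at an interruption.

### 5.2 Lower bounds

Here $\Sigma=I$, $2\le s\le d/2$, and the link is known to the procedure. A procedure has *budget* $T$ if its cost never exceeds $T$.

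**Theorem 5.2.** Suppose that for all $t,t'$,
$$\mathrm{KL}\big(K(\cdot|t)\,\|\,K(\cdot|t')\big)\le B(t-t')^2(1+t^2+t'^2).$$
Let $b\le s^{-1/2}$ and $\delta\le1/16$. If a procedure with budget $T$ returns $S^*$ with probability at least $1-\delta$ for every $\beta^*$ satisfying Assumption 1, then
$$T\ge c\,d\,b^{-2}\log(1/\delta),$$
where $c>0$ depends only on $B$.

The hypothesis holds for the three links of exponent 2 in Section 2.1. For these links, when also $s\le d/\ell^8$ and $\delta\le1/s$, the optimal cost and the optimal running time are both $\Theta(d\,b^{-2}\log(1/\delta))$.

For larger $k$, some restriction on the procedure is needed, since exhaustive search reads only $\tilde O(ds)$ entries. We consider three.

- A *narrow* procedure reads at most $d/s$ features per point. Its memory and computation are unlimited.
- A procedure with *$M$ bits of memory* is in one of $2^M$ states between queries. The next query, and finally the output, depend on the state. The next state depends on the state and the answer. These maps are arbitrary, and may also depend on the number of past queries and on a random seed.
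- A *statistical query* procedure buys batches $(F,n)$ at price $n|F|$. For a purchased batch it may ask for $\mathbb E\phi(x_F,y)$, for any square-integrable $\phi$. It receives an adversarial answer within $\sqrt{\mathrm{Var}(\phi)/n}$. It asks at most $d^{A_0}$ questions in all, for a fixed $A_0$.

Call a link *$B$-regular* if $K(\cdot|t)$ has a density $\Lambda(t,\cdot)$ with respect to the law of $y$, twice continuously differentiable in $t$, with
$$(1+B)^{-1}\le\Lambda\le1+B,\qquad|\partial_t\Lambda|\le B,\qquad|\partial_t^2\Lambda|\le B.$$
Such links exist for every exponent. For small $\varepsilon>0$, take $y=\pm1$ with probability
$$\tfrac12\Big(1\pm\varepsilon\,e^{t^2/2}\tfrac{d^k}{dt^k}e^{-t^2}\Big).\tag{2}$$
Integration by parts shows that this link has exponent $k$. A vector is *flat* if it has $s$ entries equal to $\pm s^{-1/2}$ and all others zero.

**Theorem 5.3.** Fix any $B$-regular link of exponent $k\ge2$. There are $c>0$ and $d_0$, depending only on $k$, $\max(B,1)$ and $A_0$, such that the following holds for $d\ge d_0$. Suppose that a procedure with budget $T$ returns the support of every flat $\beta^*$ with probability at least $1-\delta$, where $\delta\le1/16$.

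**(a)** If it is narrow, then $T\ge c\,ds^{k-1}\log(1/\delta)$.

**(b)** If it has $M\le cd/(B\log d)$ bits of memory and $d\ge s^{2k+4}$, then
$$T\ge \frac{c\,ds^{k-1}}{\log^{3k+5}d}.$$

**(c)** If it is a statistical query procedure, then
$$T\ge \frac{c\,d\min(s^{k-1},d^{k/2})}{\log^kd}.$$

**Remarks:**

- With $W=s\ell^3$ and $d\ge\kappa s^2\ell^8$, our procedure is narrow. Regular links satisfy the hypothesis of Theorem 5.2, with another constant. So for $\delta\le1/s$, Theorem 5.1 is optimal among narrow procedures up to a constant factor, for every $k$.
- In (2), both $B$ and $\lambda$ are of order $\varepsilon$. With $\varepsilon=1/\mathrm{polylog}(d)$, part (b) covers memory $d\,\mathrm{polylog}(d)$, while Theorem 5.1 still gives $\tilde O(ds^{k-1})$. We have not tried to optimize the condition $d\ge s^{2k+4}$.
- The second term in (c) is the cost of the dense algorithm of [2], which uses $O(d^{k/2})$ complete points. When entries are counted, sparsity thus helps up to $s\approx d^{k/(2k-2)}$, beyond the threshold $\sqrt d$ for sample size.

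## A Proof of Lemma 2.1

The map $\theta\mapsto\lambda_\theta$ is the distribution function of a non-zero signed measure, absolutely continuous with respect to the law of $y$. Suppose it vanishes on a set $\Theta$ of full measure for that law. For any $\theta$, the set $\Theta\cap(-\infty,\theta]$ is either empty or an increasing union of sets $\Theta\cap(-\infty,\theta_n]$ with $\theta_n\in\Theta$. Hence $\lambda_\theta=0$ for all $\theta$, a contradiction. This proves the first claim.

Next, $1=\langle a,\beta^*\rangle\le\|a_{S^*}\|/\sqrt\rho$, and $\|a\|^2\le L\langle\beta^*,\Sigma\beta^*\rangle=L$.

Finally, write $x=at+x'$, where $x'$ is independent of $(t,y,y')$. We have $\mathbb E[w\,\mathrm{He}_j(t)]=0$ for $0\le j<k$. Hence $\mathbb E[wt^j]=0$ for $j<k$, and $\mathbb E[wt^k]=\lambda_\theta$. Expanding the product in powers of $t$ gives the identity. ∎

## B Proofs of Propositions 4.1 and 4.2

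### B.1 Proof of Proposition 4.1

We have $\mathbb E\tilde y^4\lesssim1$ and $\|\gamma^A\|\lesssim1$. The error $v_n=\gamma_n-\gamma^A$, viewed in $\mathbb R^A$, satisfies
$$v_{n+1}=(I-\eta\Sigma_{AA})v_n+\eta\xi_n,$$
where the $\xi_n$ are martingale differences. By Cauchy–Schwarz, there is $K_1\lesssim1$ such that, for every unit vector $\zeta$,
$$\mathbb E[\langle\zeta,\xi_n\rangle^2\mid\text{past}]\le K_1(1+\|v_n\|^2).$$
The choice of $\eta$ ensures $\eta L\le1$ and $\eta|A|K_1\le\rho/2$. Therefore
$$\mathbb E\|v_{n+1}\|^2\le(1-\eta\rho/2)\,\mathbb E\|v_n\|^2+\eta\rho/2,$$
and so $\mathbb E\|v_n\|^2\lesssim1$ for all $n$. Unrolling the recursion and using orthogonality of the $\xi_n$,
$$\mathbb E\langle\zeta,v_n\rangle^2\lesssim(1-\eta\rho)^{2n}+\eta^2\sum_{i\ge0}(1-\eta\rho)^{2i}\lesssim e^{-2\eta\rho n}+\eta .$$
For the stated step size and number of steps, this gives the bound $\epsilon^2$.

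The vectors $z^{\rm diag}$ and $z^u$ are probed by averages over $\lceil\kappa/\epsilon^2\rceil$ points. For $Z^A$, call **Optim**$(A,\epsilon/(2L))$, then average $x_j(\tilde y-\langle\hat\gamma,x\rangle)$ over $\lceil\kappa/\epsilon^2\rceil$ fresh points. The conditional bias $\langle\Sigma e_j,\gamma^A-\hat\gamma\rangle$ has mean square at most $\epsilon^2/4$. The expected conditional variance is at most $\epsilon^2/2$. The call to **Optim** makes $\lesssim\ell^2/\epsilon^2$ steps, each reading $\lesssim s\ell$ entries. ∎

### B.2 Proof of Proposition 4.2

The list $F_h$ depends only on points used at lower heights. Condition on it, and put $\epsilon_h=\epsilon/(6h^2)$ and $\xi=\hat z-z$ on $F_h$. Let $I$ attain $\|z\|_{F_h,r}$.

Consider a group $G$ that drops some elements of $I$. It keeps $2m$ indices, at least $m$ of them outside $I$. Replace the dropped elements of $I$ by as many of these, choosing those with the smallest $|\xi_j|$. Their squared errors sum to at most $|I\cap G|\,\|\xi_G\|^2/m$, whose mean is at most $4|I\cap G|\epsilon_h^2$. The set $I'$ of all replacements thus satisfies $\mathbb E\|\xi_{I'}\|^2\le4r\epsilon_h^2$.

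If $j'$ replaces $j$, then $|z_j|\le|z_{j'}|+|\xi_j|+|\xi_{j'}|$. By the triangle inequality,
$$\mathbb E\big[\|z\|_{F_h,r}-\|z\|_{F_{h+1},r}\big]\le\mathbb E\|\xi_I\|+\mathbb E\|\xi_{I'}\|\le3\sqrt r\,\epsilon_h .$$
Since $\sum_h3\epsilon_h\le\epsilon$, summing over $h$ proves (1).

There are $O(\ell)$ heights, and each one that is processed has $|F_h|\le2^{2-h}|F|$. It uses at most $1+|F_h|/W$ probes, so it costs $\lesssim(|F_h|+H)h^4/\epsilon^2$. Summing over $h$ gives the cost bound. The largest entries of a group are found in linear time. ∎

## C Proof of Theorem 5.1

### C.1 Analysis of Grow

**Lemma C.1.** Consider a trial in which $|\lambda_\theta|\ge\lambda$, and either $q=1/(32s)$ or $|\langle u,a\rangle|\ge c_0\sqrt q$. With probability at least $1/8$, Steps 2 and 3, run to completion, produce a candidate $u'$ with $\langle u',a\rangle^2\ge\rho q/4$.

*Proof.* For $j\in S^*$, put $\omega_j=a_j^2/\|a_{S^*}\|^2$. These weights sum to one, and $a_j^2\ge\rho\omega_j$.

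*Case 1: the weights $\omega_j\ge q$ sum to at least $1/2$.* This always holds when $q=1/(32s)$. Assign to each such $j$ the scale $\alpha$ with $\alpha\le\omega_j<2\alpha$. Independently over $j$, the index lies in the sample of its own scale with probability at least $\omega_j$. Some index does so with probability at least $1-e^{-1/2}>1/3$.

That sample contains an entry of $z^{\rm diag}$ of size at least $|\lambda_\theta|(\rho\alpha)^{k/2}$. By (1), with probability at least $1/2$, a returned index $i$ has an entry of size at least $|\lambda_\theta|(\rho\alpha)^{k/2}/2$. Then $a_i^2\ge2^{-2/k}\rho\alpha\ge\rho q/4$.

*Case 2: the weights $\omega_j<q$ sum to more than $1/2$.* Let $F$ be the sample of Step 3, and $X$ the sum of these small weights over $F$. Then $\mathbb EX\ge8q$ and $\mathrm{Var}X\le q\,\mathbb EX$. By Chebyshev's inequality, $X\ge4q$ with probability at least $1/2$. By Markov's inequality, $|F\cap S^*|\le m$ with probability at least $3/4$. Hence, with probability at least $1/4$,
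$$\|a\|_{F,m}\ge2\sqrt{\rho q}.$$

Condition on such an $F$. Write $z=z^u=\varkappa a$, where $|\varkappa|\ge\lambda(c_0\sqrt q)^{k-1}$. Let $\xi=\hat z-z_U$ be the error of the final probe. The candidate satisfies
$$\langle u',z\rangle\ge\|\hat z\|-\|\xi\|\ge\|z\|_{F,m}-Y,\qquad Y=\|z\|_{F,m}-\|z\|_{U,m}+2\|\xi\|\ge0 .$$
By (1) and $|U|\le2m$, we have $\mathbb EY\le4\sqrt m\,\epsilon\le|\varkappa|\sqrt{\rho q}/2$. With probability at least $1/2$, therefore, $|\langle u',a\rangle|\ge\sqrt{\rho q}$. ∎

**Cost of a trial.** We always have $q\gtrsim1/s$ and $|\operatorname{supp}u|\lesssim qs$. By Section 4, the expected costs of Steps 2, 3 and 4 are at most $\kappa$ times
$$\sum_\alpha\frac{\alpha d+\ell^5}{\alpha^k},\qquad(qd+qs\ell^5)\frac{s}{q^{k-1}},\qquad\frac{\ell^2qs}{q^k},$$
respectively. Each is $\lesssim D\bar s$, as is the time needed to draw the random sets. These bounds do not depend on $\theta$. With a large enough cutoff, a trial is thus abandoned with probability at most $1/16$, given $\theta$ and the past.

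**Correctness.** Step 4 computes $\lesssim\ell^2$ estimates over the whole run. By the median-of-means bound, all of them have error at most $\tau_q$, except with probability $\delta/4$. On this event, Lemma 2.1 gives two facts.

- A candidate supplied by Lemma C.1 has $|\lambda_\theta\langle u',a\rangle^k|\ge3\tau_q$, so it triggers an acceptance.
- Any accepted candidate has $|\lambda_\theta\langle u',a\rangle^k|\ge\tau_q$, and hence $|\langle u',a\rangle|\ge c_0\sqrt{2q}$. This is the hypothesis of Lemma C.1 at the next scale.

As long as no estimate has failed, each trial is completed and contains such a candidate with conditional probability at least $\lambda/16$. At most $2+\log_2s$ acceptances are needed. By Chernoff's bound, the allowed trials suffice, except with a further probability $\delta/4$.

The last acceptance occurs at some $q>1/32$. Since $|\langle u,a\rangle|\le\sqrt L$, we conclude that, with probability at least $1-\delta/2$,
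$$\operatorname{supp}\gamma=S^*\qquad\text{and}\qquad\min_{j\in S^*}|\gamma_j|\ge b'.\tag{3}$$

### C.2 Analysis of Pursue

We adapt the usual progress argument for greedy regression [16]. Assume (3). Put $\nu=\rho/L$, $v=\gamma-\gamma^A$, $\Delta=\langle v,\Sigma v\rangle$, $Z=Z^A$ and $I=S^*\setminus A$.

Since $Z$ vanishes on $A$ and $v$ is supported on $A\cup I$,
$$\Delta=\langle v_I,Z_I\rangle\le\sqrt{\Delta/\rho}\,\|Z_I\|.$$
Thus $\|Z_I\|^2\ge\rho\Delta$. Also $\Delta\ge\rho|I|b'^2$, because $v_I=\gamma_I$.

Let a round add the set $U$, and let $\Delta'$ be the new value of $\Delta$. Comparing with the predictor $\gamma^A+Z_U/L$ gives $\Delta'\le\Delta-\|Z_U\|^2/L$. By (1) with $r=|I|$ and Jensen's inequality,
$$\mathbb E\|Z_U\|^2\ge\big(\|Z_I\|-\sqrt{|I|}\,\epsilon\big)_+^2\ge\tfrac12\|Z_I\|^2-|I|\epsilon^2 .$$
Hence
$$\mathbb E[\Delta'\mid A]\le(1-\nu/2)\Delta+|I|\epsilon^2/L.\tag{4}$$

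Initially $\Delta\lesssim1$, and $\chi^{n_0}\lesssim s\epsilon_*^2$ by the choice of $n_0$. After Step 1, therefore,
$$\mathbb E\Delta\lesssim\chi^{n_0}+s\epsilon_*^2\sum_{n\ge1}(1-\nu/2)^{n-1}\chi^{-n}\lesssim sb'^2 .$$
In Step 2, the last term of (4) is at most $\nu\Delta/4$. Each round then multiplies $\mathbb E\Delta$ by at most $\chi$, and at the end $\mathbb E\Delta\le\rho b'^2\delta/4$. By Markov's inequality, $S^*\subseteq A$ except with probability $\delta/4$.

In that case $\gamma^A=\gamma$. By Proposition 4.1, all the medians of Step 3 are within $b'/3$ of their targets, except with probability $\delta/4$. The output is then $S^*$.

### C.3 Resources

**Grow** costs $\lesssim D\bar s\log(2s/\delta)$, and $\bar s\lesssim s^{k-1}+b^{-2}$.

**Pursue** has $\lesssim\ell$ rounds, so $|A|\lesssim s\ell$. A round at accuracy $\epsilon$ thus costs $\lesssim D/\epsilon^2$. The costs in Step 1 form a geometric series, and Step 3 costs $\lesssim s\ell^4/b^2$. The total is $\lesssim Db^{-2}\log(2s/\delta)$.

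Each query involves at most one queue, the set $A$ and the support of $u$. There are $O(\ell)$ queues. This gives the bounds on width and memory. If $W\ge d$, each height uses a single probe. A trial then uses $\lesssim\ell^5s^k$ points and a round uses $\lesssim\ell^7b^{-2}$, which gives the last claim. ∎

## D Proofs of Theorems 5.2, 5.3(a) and 5.3(c)

From now on, $C$ denotes a constant with the same dependence as $c$.

We use the standard change of measure for adaptive sampling [17]. The divergence between two laws of a run equals the expected sum, under the first law, of the divergences between the laws of the successive answers. Moreover, if an event has $P$-probability at least $1/2$ and $Q$-probability at most $\delta\le1/16$, then
$$\mathrm{KL}(P\|Q)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).\tag{5}$$

### D.1 Proof of Theorem 5.2

Let $\beta^0$ be constant on $[s-1]$ and zero elsewhere, with $\|\beta^0\|^2=1-b^2$. For $j$ uniform in $\{s,\dots,d\}$, let $P_j$ be the model with $\beta^*=\beta^0+be_j$. Let $P_*$ be the model with index $\langle\beta^0,x\rangle+b\xi$, where $\xi$ is an unobserved standard Gaussian.

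A query that does not read $j$ has the same law under $P_*$ and $P_j$. For a query that reads $j$, conditioning on $(x,\xi)$ bounds the divergence by $Cb^2$. Under $P_*$ the run is independent of $j$, so $j$ is read at most $T/(d-s+1)$ times on average. Also, the output then differs from $[s-1]\cup\{j\}$ with probability at least $1/2$. Applying (5) to the joint laws of $j$ and the run gives the result. ∎

### D.2 Technical results

Let $\pi$ be the uniform law on flat vectors $v$, and write $S=\operatorname{supp}v$. Let $P_v$ be the model with $\beta^*=v$. Under $P_0$, the variables $x$ and $y$ have the same marginals but are independent.

For a fixed set $F$, put $X=|F\cap S|$ and $\bar x=|F|s/d$. Then $\mathbb E_\pi\binom Xj\le\bar x^j/j!$ for all $j$. Hence
$$\mathbb E_\pi e^X\le e^{2\bar x},\qquad\text{and}\qquad\mathbb E_\pi X^k\le C\bar x\ \text{ if }\bar x\le1.\tag{6}$$

The density of $(x_F,y)$ under $P_v$, relative to $P_0$, is $1+g_{v,F}$, where
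$$g_{v,F}=\mathbb E_0[\Lambda(\langle v,x\rangle,y)\mid x_F,y]-1,\qquad|g_{v,F}|\le B.$$
For almost every $y$, the Hermite expansion of $\Lambda(\cdot,y)-1$ starts at degree $k$ or higher. Conditioning on $x_F$ applies the Ornstein–Uhlenbeck operator $\mathcal T_\varrho$ with $\varrho^2=|F\cap S|/s$, which multiplies the degree-$j$ term by $\varrho^j$. Therefore $\mathbb E_0[g_{v,F}g_{v',F}]=\sum_{j\ge k}c_j^2\langle v_F,v'_F\rangle^j$ with $\sum_j c_j^2\le B^2$, and
$$|\mathbb E_0[g_{v,F}g_{v',F}]|\le B^2|\langle v_F,v'_F\rangle|^k.\tag{7}$$

Nelson's inequality states that $\|\mathcal T_{1/\sqrt{p-1}}f\|_p\le\|f\|_2$ for $p\ge2$. It gives
$$\|g_{v,F}\|_{L^p(P_0)}\le B\,(p|F\cap S|/s)^{k/2}.\tag{8}$$
(The bound is trivial when $p\varrho^2\ge1$.)

The divergence of $P_0$ from $P_v$ on $(x_F,y)$ is at most $(1+B)\mathbb E_0g_{v,F}^2$. By (6) and (7),
$$\mathbb E_\pi\mathrm{KL}\big(P_0|_F\,\|\,P_v|_F\big)\le\frac{C|F|}{ds^{k-1}}\qquad\text{if }|F|\le d/s.\tag{9}$$

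### D.3 Proof of Theorem 5.3(a)

Under $P_0$ the run is independent of $v$, so its output differs from $S$ with probability at least $1/2$. By (9), the divergence between the joint laws of $v$ and the run is at most $CT/(ds^{k-1})$. Now apply (5). ∎

### D.4 Proof of Theorem 5.3(c)

We use the average correlation argument of [18]. Suppose $T$ is below the stated bound. Fix the seed, and answer every question with its value under $P_0$. The batches, the questions and the output are then deterministic.

Consider a question $\phi$ on a batch $(F,n)$, normalized to have mean 0 and variance 1 under $P_0$. Its variance under $P_v$ is at least $1/(1+B)$. The answer is therefore valid for $v$ unless $v$ lies in one of the sets
$$V_\pm=\big\{v:\pm\mathbb E_0[\phi\, g_{v,F}]>((1+B)n)^{-1/2}\big\}.$$

Suppose that one of them, $V$, has $\pi(V)\ge d^{-A_0-1}$. By Cauchy–Schwarz and (7),
$$1/n\le C\,\mathbb E\big[|\langle v_F,v'_F\rangle|^k\mid v,v'\in V\big],$$
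where $v,v'$ are independent with law $\pi$. As in (6), $\mathbb Ee^{|S\cap S'\cap F|}\le e^{2|F|s^2/d^2}$. Together with Hoeffding's inequality for the signs, this gives
$$|\langle v_F,v'_F\rangle|\le C\big(1/s+\sqrt{|F|}/d\big)\log d,$$
except with probability $d^{-2A_0-2-k}$. Using $|F|^{k/2}\le|F|d^{k/2-1}$, we obtain
$$1\le C\big(ns^{-k}+n|F|d^{-1-k/2}\big)\log^kd .$$
The second term contributes at most $1/2$, because $n|F|\le T$. Thus $n\ge s^k/(2C\log^kd)$.

Batches with such a large $n$ cover at most $2CTs^{-k}\log^kd\le d/(10s)$ features in total. With probability at least $9/10$ they miss $S$, and their answers are then exact. The answers on all other batches are valid outside a set of measure $2/d$.

So all answers are valid with probability at least $9/10-2/d$. But the fixed output equals $S$ with probability at most $1/d$. Averaging over the seed contradicts $\delta\le1/16$. ∎

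## E Proof of Theorem 5.3(b)

From Raz [19] we take the ideas of stopping a run when the parameter becomes too likely, and of a union bound over memory states. The separate treatment of over-represented coordinates is reminiscent of [20]. The main step is to bound the likelihood of a state by the conditional mean of a martingale that is linear in the functions $g_{v,F}$.

### E.1 Technical result

The following is a form of second-order concentration [21].

**Lemma E.1.** Let $G$ be a centered $C^2$ function of a standard Gaussian vector, with $\|\nabla^2G\|_{\rm op}\le h$ everywhere. For $0\le\tau\le1/(4h)$,
$$\mathbb Ee^{\tau G}\le\exp\big(2\tau^2\,\mathbb E\|\nabla G\|^2\big).$$

*Proof.* The Maurey–Pisier inequality [22] gives $\mathbb Ee^{\tau G}\le\mathbb E\exp(1.24\,\tau^2\|\nabla G\|^2)$. For a 1-Lipschitz function $f$ and $0\le r<1/2$, one has $\mathbb Ee^{rf^2}\le\exp\big(r\,\mathbb Ef^2/(1-2r)\big)$ [23]. Apply this to $f=\|\nabla G\|/h$ and $r=1.24\,\tau^2h^2\le0.08$. ∎

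### E.2 Proof of the bound

Suppose $T\le cds^{k-1}/\log^{3k+5}d$. We show that the success probability, averaged over $v\sim\pi$, is below $1/2$. We may fix the seed. Put
$$n=s^k,\qquad\eta=\frac1{10},\qquad\mu=\frac{\eta}{4(1+B)n}.$$
We have $ns\le\sqrt d$. We take $d_0$ large throughout, so that in particular $\mu\ge1/d$.

**Step 1: a stopped hybrid run.** Call a query *wide* if $|F|>d/s$. There are at most $n$ wide queries. Let $Q_v$ be the law of the run in which wide queries are answered from $P_v$ and all others from $P_0$.

For $0\le i\le n$, let $\sigma_i$ consist of the state and the query counter just before the $(i+1)$-th wide query, or at termination if there is none. This is a Markov chain with at most $(T+1)2^M$ values. The set $F_i$ of the $i$-th wide query is a function of $\sigma_{i-1}$; put $F_i=\emptyset$ if there is no such query. Let $g_i(v)$ be $g_{v,F_i}$ evaluated at its answer.

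Define functions of $\sigma_i$ and $v$ by $f_0=1$ and
$$\tilde f_i(v)=\mathbb E_0\big[f_{i-1}(v)(1+g_i(v))\mid\sigma_i\big],\qquad f_i=\tilde f_i\,\mathbf 1\{\tilde f_i\le1+\eta\}.$$
*Stop* the run at the first $i$ with $\tilde f_i(v)>1+\eta$. By induction, $f_i(v)$ is the density, relative to $P_0$, of $\sigma_i$ under $Q_v$ on the event that the run has not been stopped. Note that $0\le f_i\le2$ and $\tilde f_i\le2(1+B)$.

Steps 2–5 will show that, for every $r\le n$,
$$(\pi\otimes P_0)\big(\tilde f_r(v)>1+\eta\big)\le2\mu.\tag{10}$$

We first deduce the theorem from (10). On average over $v$, the $Q_v$-probability of stopping is at most $n\cdot2(1+B)\cdot2\mu=\eta$. The probability of not stopping and returning $S$ is at most $2/d$, since $f_n\le2$.

On runs not yet stopped, the segment from $\sigma_{i-1}$ to $\sigma_i$ has density $f_{i-1}(1+g_i)\le2(1+B)$ relative to $P_0$. The laws $Q_v$ and $P_v$ differ only on queries that are not wide. By (9), the divergence of $Q_v$ from $P_v$ up to the stop is thus at most $CT/(ds^{k-1})$ on average. By Pinsker's inequality, the average success probability under $P_v$ is at most
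$$\eta+2/d+\sqrt{CT/(ds^{k-1})}<1/2.$$

**Step 2: linearization.** From now on, all data follow $P_0$. Let
$$N_r(v)=\sum_{i\le r}f_{i-1}(v)g_i(v).$$
We claim that
$$\tilde f_r(v)\le1+\mathbb E_0[N_r(v)\mid\sigma_r].\tag{11}$$
By induction and the Markov property,
$$f_{r-1}\le1+\mathbb E_0[N_{r-1}\mid\sigma_{r-1}]=1+\mathbb E_0[N_{r-1}\mid\sigma_{r-1},\sigma_r].$$
Adding $f_{r-1}g_r$ and conditioning on $\sigma_r$ proves (11).

Fix $r$ and write $N=N_r$. For each value $\sigma$ of $\sigma_r$, let
$$V(\sigma)=\{v:\mathbb E_0[N(v)\mid\sigma_r=\sigma]>\eta\}.$$
Let $\mathcal V$ be the family of those sets $V(\sigma)$ with measure at least $\mu$. It is deterministic and has at most $(T+1)2^M$ members. Write $\mathbb E_V$ for the average over $v\in V$. We will prove that
$$P_0\big(\exists V\in\mathcal V:\ \mathbb E_VN>\eta/2\big)\le2d^{-3}.\tag{12}$$

To see that this suffices, let $\mathcal E=\{V(\sigma_r)\in\mathcal V\}$. Since $|N|\le2Bn$,
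$$\eta P_0(\mathcal E)\le\mathbb E_0\big[\mathbf 1_{\mathcal E}\,\mathbb E_{V(\sigma_r)}N\big]\le\tfrac\eta2P_0(\mathcal E)+4Bnd^{-3}.$$
Thus $P_0(\mathcal E)\le\mu$. Outside $\mathcal E$, the set $V(\sigma_r)$ has measure below $\mu$. Together with (11), this gives (10).

**Step 3: over-represented coordinates.** For $V\in\mathcal V$, let
$$R=\{j:\pi(j\in S\mid V)>3s/d\},\qquad\bar x=|R|s/d .$$
By Jensen's inequality and (6),
$$3\bar x\le\mathbb E_V|S\cap R|\le2\bar x+\log(1/\mu).$$
Hence $\bar x\le\log d$, and (6) gives
$$\pi(|S\cap R|>6\log d)\le d^{-4}.\tag{13}$$

Define
$$g^R_{v,F}=g_{v,F\cap R}+\sum_{j\in(F\cap S)\setminus R}\big(g_{v,(F\cap R)\cup\{j\}}-g_{v,F\cap R}\big).\tag{14}$$
This is the part of the Hermite expansion of $g_{v,F}$ that involves at most one coordinate outside $R$. It depends on $R$ only through $R\cap S$. Define $g_i^R$ and $N^R$ accordingly, so that $|N^R|\le6nsB$. Then
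$$\mathbb E_VN=\mathbb E_VN^R+\sum_{i\le r}G_i,\qquad G_i=\mathbb E_V\big[f_{i-1}(v)\big(g_i(v)-g_i^R(v)\big)\big].\tag{15}$$

**Step 4: the first term of (15).** This step does not use the memory bound. Under $\pi\otimes P_0$, the sets $F_i$ are independent of $S$, and wide sets have $|F_i|s/d\ge1$. By (6), each has $|F_i\cap S|\le10(|F_i|s/d)\log d$, except with probability $d^{-8}$. So, except with probability $d^{-7}$,
$$\sum_i|F_i\cap S|\le\bar n:=10\,(Ts/d)\log d .$$

Fix $v$ and $J\subseteq S$ with $|J|\le6\log d$. Put $p=7\log^2d$. By (14), query $i$ contributes at most $|F_i\cap S|$ terms to $N^J(v)$, if we omit the first term when $F_i\cap J$ is empty.

List all these terms in order. They are martingale differences: within a query, first reveal $(x_{F_i\cap J},y)$, and then the other coordinates one at a time. The positions of a query's terms in the list are determined before its point is drawn. By (8), each term therefore has $L^p$ norm at most $4B(7p\log d/s)^{k/2}$.

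Burkholder's inequality gives $\|\sum_lD_l\|_p\le(p-1)(\sum_l\|D_l\|_p^2)^{1/2}$ for martingale differences $D_l$. The first $\lfloor\bar n\rfloor$ terms, padded with zeros, thus have a sum with $L^p$ norm at most
$$4Bp\sqrt{\bar n}\Big(\frac{7p\log d}s\Big)^{k/2}\le C\Big(\frac{T\log^{3k+5}d}{ds^{k-1}}\Big)^{1/2}\le\frac\eta{8e}.$$
This sum exceeds $\eta/8$ with probability at most $e^{-p}$.

Call $v$ *bad* if $N^J(v)>\eta/8$ for some such $J$. There are at most $e^{6\log^2d}$ sets $J$, so the expected measure of the bad set is at most $d^{-5}$. With probability at least $1-d^{-3}$, its measure is at most $d^{-2}$. On this event, (13) gives, for all $V\in\mathcal V$ at once,
$$\mathbb E_VN^R\le\frac\eta8+6nsB\,\frac{d^{-2}+d^{-4}}{\mu}\le\frac\eta4 .$$

**Step 5: the second term of (15).** Fix $V\in\mathcal V$. Condition on the past, and on $(x_R,y)$ for the $i$-th wide point. Then $G_i$ is a centered function of the standard Gaussian vector $x_{R^c}$. All derivatives below are in these coordinates.

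*Hessian.* The Hessian of $g_i(v)$ is $v_{F_i\setminus R}v_{F_i\setminus R}^\top$ times a scalar of size at most $B$. The Hessian of $g_i^R(v)$ is diagonal, with entries of size at most $Bv_j^2$. For a unit vector $\zeta$ supported outside $R$, it follows that
$$|\langle\zeta,\nabla^2G_i\,\zeta\rangle|\le2B\,\mathbb E_V\Big[\langle\zeta_{F_i},v\rangle^2+\sum_j\zeta_j^2v_j^2\Big].$$
By the definition of $R$, we have $\mathbb E_Vv_j^2\le3/d$ for $j\notin R$. By Hoeffding's inequality for the signs,
$$\langle\zeta_{F_i},v\rangle^2\le6\log d\,\sum_j\zeta_j^2v_j^2$$
outside a set of $\pi$-measure $2d^{-3}$. That set has relative measure at most $2d^{-2}$ in $V$, and on it the left side is at most 1. Hence
$$\|\nabla^2G_i\|_{\rm op}\le50B\log d/d .$$

*Gradient.* Let $\psi_v=g_i(v)-g^R_i(v)$. Its Hermite expansion consists of the terms of $g_i(v)$ that involve at least two coordinates, and these all lie in $S$. Gradients of distinct Hermite terms are orthogonal. Therefore $\mathbb E\|\nabla\psi_v\|^2\le\mathbb E\|\nabla g_i(v)\|^2\le B^2$, and $\mathbb E\langle\nabla\psi_v,\nabla\psi_{v'}\rangle=0$ unless $|S\cap S'|\ge2$.

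For fixed $S$, the event $|S\cap S'|\ge2$ has $\pi$-measure at most $s^4/(2d^2)$. Hence
$$\mathbb E\|\nabla G_i\|^2\le\frac{2B^2s^4}{d^2\mu}.$$

*Conclusion.* Apply Lemma E.1 to $G_r,\dots,G_1$ in turn, with $\tau=d/(200B\log d)$. Markov's inequality gives
$$P_0\Big(\sum_{i\le r}G_i>\frac\eta4\Big)\le\exp\Big(-\frac{\tau\eta}4+\frac{4\tau^2nB^2s^4}{d^2\mu}\Big)\le e^{-\tau\eta/8}.$$
The last inequality holds because
$$\frac{4\tau nB^2s^4}{d^2\mu}\le\frac{Cs^{2k+4}}{d\log d}\le\frac\eta8 .$$
Since $M\le cd/(B\log d)$ and $T\le d^2$, a union bound over $\mathcal V$ has total probability at most $(T+1)2^Me^{-\tau\eta/8}\le d^{-3}$. Together with Step 4 and (15), this proves (12), and hence the theorem. ∎
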